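# Sharp Order Bounds for Cooperative Estimation of Large-Scale Linear Systems with Dedicated Sensors and Free Communication Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how small the local estimators in the cooperative estimation scheme of Wu, Ugrinovskii and Allgöwer can be made when the partial states, the assignment function and the communication graph are design variables. Suppose that $N$ sensors measure distinct components of an $n$-dimensional state, and that estimator $k$ may have order at most $b_k\ge3$. We prove that these budgets suffice for every observable plant if and only if $\sum_k b_k\ge n+N-1$. The gains are constant, any decay rate can be reached, and the $\mathcal H_\infty$-levels are finite, although no uniform bound on them is given. Consequently, for $n\ge N+2$, the least possible order of the largest estimator is $\lceil n/N\rceil$ or $\lceil n/N\rceil+1$ for each such plant. An upper bound for arbitrary scalar outputs is also proved. Finally, we give a plant for which the original LMI design forces one estimator to carry almost all unmeasured states.

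## I. Introduction

The order of an observer has been a design criterion since the work of Luenberger [2]. In a sensor network it determines how much each node must store and compute. Distributed observers such as [3]–[5] work under joint observability or detectability, but every node reconstructs the whole state. For $N$ nodes and $n$ states, the total order is $Nn+N-1$ in [4], and $Nn$ minus the sum of the local output ranks in [6].

A second line of work lets each node estimate only some of the state variables. Overlapping local filters were proposed in [7], [8]. In [9], a partitioning algorithm reduces the local orders on a given communication network, assuming that every subsystem is observable from its own output. The cooperative estimators of Wu, Ugrinovskii and Allgöwer [1] need no local detectability. Each node selects a partial state, receives estimates of the variables that drive it, and runs a consensus term on the variables it shares with its neighbors. The gains come from sufficient LMI conditions. The selection itself is left to the designer, and it is not determined in [1] whether a given plant admits small partial states at all.

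We address that question here. The communication graph is treated as a design parameter, as in [1, Remark 2]. For observable plants with scalar local outputs, the contributions are as follows.

1. For dedicated sensors, which measure distinct state variables, local order budgets $b_k\ge3$ suffice for all plants exactly when their sum is at least $n+N-1$ (Theorem 1). How the sum is split does not matter, even if one sensor sees nearly all modes or eigenvalues have high multiplicity. For $n\ge N+2$, this determines the optimal local order of each plant to within one, and its worst case exactly (Corollary 1).
2. For arbitrary scalar outputs, each node needs at most $\lceil (n-1)/N\rceil+1$ variables besides those it measures or is required to estimate (Theorem 2).
3. The LMIs of [1] cannot always reach these orders. For a plant with $m$ unmeasured variables, they require one estimator to hold more than $m-\sqrt m$ of them (Theorem 3).

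Several ingredients are classical. Making a system observable from a single channel by generic local gains is due to Corfmat and Morse [10], and was applied to distributed observers in [4]. We also use the reduced-order observer [2], dynamic average consensus [11], and large coupling gains as in [12]. The difficulty is that the total order $n+N-1$ leaves just one duplicated variable per edge of a spanning tree. That variable must carry information in both directions, and must itself be estimated correctly. We show that the state variables can always be distributed so that this is possible.

Section II fixes the setting. Section III contains the lower bound, the design and the comparison with the LMIs. Section IV gives an example, and Section V concludes.

## II. Preliminaries

The unit vectors are denoted $e_i$, and $L_i$ is row $i$ of a matrix $L$. For $\alpha\ge0$, a matrix is *$\alpha$-stable* if all its eigenvalues have real part less than $-\alpha$. We use the following standard singular perturbation fact, cf. [13].

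**Lemma 1.** Let $M_{ij}(\kappa)\to M_{ij}$ as $\kappa\to\infty$. If $M_{22}$ is Hurwitz and $M_0=M_{11}-M_{12}M_{22}^{-1}M_{21}$ is $\alpha$-stable, then
$$
M(\kappa)=\begin{bmatrix}M_{11}(\kappa)&M_{12}(\kappa)\\ \kappa M_{21}(\kappa)&\kappa M_{22}(\kappa)\end{bmatrix}
$$
is $\alpha$-stable for all large $\kappa$.

*Proof.* Let $n_1,n_2$ be the block sizes. The polynomial $\kappa^{-n_2}\det(sI-M(\kappa))$ converges to $\det(-M_{22})\det(sI-M_0)$, so $n_1$ eigenvalues converge to those of $M_0$. The limit of $M(\kappa)/\kappa$ is block triangular with diagonal blocks $0$ and $M_{22}$. Hence the real parts of the other $n_2$ eigenvalues tend to $-\infty$. ∎

### A. Communication graphs and trees

The set of nodes from which node $k$ receives information is $\mathcal N_k$. Communication is exact and instantaneous.

The design also uses a rooted tree on a subset $\mathcal V\subseteq\{1,\dots,N\}$. Its root is $\rho$, and the parent of $k\ne\rho$ is $p(k)$. The set $D_k$ consists of $k$ and all its descendants, so $D_\rho=\mathcal V$.

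### B. System model

We consider
$$
\dot x=Ax+Bv,\qquad y_k=C_kx+\eta_k,\quad k=1,\dots,N,\tag{1}
$$
with $x\in\mathbb R^n$, scalar outputs $y_k$, and disturbances $v,\eta_k\in\mathcal L_2$. The scalar components of $x$ are $x_1,\dots,x_n$, and $C$ has rows $C_k$. A subsystem with several outputs may run one estimator per output.

**Assumption 1.** The pair $(A,C)$ is observable.

The sensors are *dedicated* if $n>N$ and, after renumbering the state variables, $C=[\,I_N\ \ 0\,]$.

### C. Partial states and cooperative estimators

We recall the estimators of [1] in componentwise form. Estimator $k$ *holds* the variables indexed by a set $I^{(k)}\supseteq\operatorname{supp}C_k$. Its order is $\sigma_k=|I^{(k)}|$. The assignment function $\zeta$ selects, for each variable $i$ that is held somewhere, one node $\zeta(i)$ holding it. Every design must satisfy the following requirement.

**Assumption 2.** If $i\in I^{(k)}$, $l\notin I^{(k)}$ and $A_{il}\ne0$, then $l$ is held somewhere and $\zeta(l)\in\mathcal N_k$.

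For $i\in I^{(k)}$, the estimate starts at zero and obeys
$$
\dot{\hat x}^{(k)}_i=\sum_{l\in I^{(k)}}A_{il}\hat x^{(k)}_l+\sum_{l\notin I^{(k)}}A_{il}\hat x^{(\zeta(l))}_l+u^{(k)}_i .\tag{2}
$$
The correction is $u^{(k)}=L^{(k)}r_k+K^{(k)}\delta^{(k)}$, where
$$
r_k=y_k-\sum_{l\in I^{(k)}}C_{kl}\hat x^{(k)}_l,\qquad
\delta^{(k)}_i=\sum_{j\in\mathcal N_k:\ i\in I^{(j)}}\big(\hat x^{(j)}_i-\hat x^{(k)}_i\big).\tag{3}
$$
The constant gains $L^{(k)}\in\mathbb R^{\sigma_k}$ and $K^{(k)}\in\mathbb R^{\sigma_k\times\sigma_k}$ are free. The errors are $\epsilon^{(k)}_i=x_i-\hat x^{(k)}_i$.

By Assumption 2, the variables that nobody holds span an $A$-invariant subspace of $\ker C$. Assumption 1 therefore implies that every variable is held [1, Lemma 1]. In particular,
$$
\textstyle\sum_k\sigma_k\ge n.\tag{4}
$$

## III. The Order Allocation Problem and the Estimator Design

A cooperative estimator is *convergent* if all errors tend to zero for every $x(0)$ when $v=0$ and $\eta=0$. It has *rate $\alpha$* if the state matrix of the error system is $\alpha$-stable.

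An estimator of rate $\alpha\ge0$ has an exponentially stable LTI error system. Hence, for any weights $W^{(k)}\ge0$, there are finite $\gamma,\omega$ and $P^{(k)}>0$ such that
$$
\sum_k\int_0^\infty\epsilon^{(k)\top}W^{(k)}\epsilon^{(k)}dt\le\sum_k\Big(\int_0^\infty(\omega^2\|v\|^2+\gamma^2\eta_k^2)\,dt+\epsilon^{(k)}(0)^\top P^{(k)}\epsilon^{(k)}(0)\Big).
$$
It thus solves [1, Problem 1] for some performance levels.

**Problem 1.** Determine the budgets $b_1,\dots,b_N$ for which every observable plant admits a convergent cooperative estimator with $\sigma_k\le b_k$ for all $k$.

### A. Order requirements

The lower bounds use the following plant with dedicated sensors:
$$
\dot x_1=\sum_{i>N}x_i,\qquad \dot x_k=0\ \ (2\le k\le N),\qquad \dot x_i=i\,x_i\ \ (N<i\le n).\tag{5}
$$
It is observable, since the unmeasured modes are distinct and all enter $\dot x_1$.

**Lemma 2.** Let $b_k\ge2$ for all $k$. If (5) admits a convergent cooperative estimator with $\sigma_k\le b_k$, then $\sum_kb_k\ge n+N-1$.

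*Proof.* Join two estimators when they hold a common variable, and let $S$ be the connected component of estimator 1.

No estimator outside $S$ holds $x_1$. These estimators therefore have no coupling terms in (2), and their consensus terms involve only each other. For $x(0)=e_i$ with $i>N$, their measurements vanish, so their states stay at zero while $x_i$ diverges. Hence none of them holds an unmeasured variable.

It follows that the estimators in $S$ hold all $n-N$ unmeasured variables and their own $|S|$ measured ones. They can be ordered so that each, after the first, overlaps an earlier one. Thus
$$
\sum_{k\in S}\sigma_k\ge (n-N)+|S|+(|S|-1).
$$
Adding $b_k\ge2$ for each of the $N-|S|$ other nodes gives the claim. ∎

### B. Assignment of the state variables

In the design, each variable starts at a sensor that is suitable for correcting it. It may then move up a tree to a node with spare capacity. Variables associated with the same eigenvalue must use different edges.

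The next lemma constructs the tree and the moves together. Its pairing of overloaded with underloaded nodes is in the spirit of the alias method [14].

**Lemma 3.** Consider $m\ge1$ items. Each item $i$ has a label and an origin $o(i)\in\{1,\dots,N\}$, and items with the same origin have different labels. Let $c_k\ge1$ be integers with $\sum_kc_k\ge m-1$.

Then there are a rooted tree containing all origins, and destinations $\zeta(i)$ on the path from $o(i)$ to $\rho$, such that the routes from $o(i)$ to $\zeta(i)$ satisfy:

- **(R1)** Routes of items with the same label have no common edge.
- **(R2)** Every edge is the last edge of some route.
- **(R3)** $|\zeta^{-1}(k)|\le c_k$ for $k\ne\rho$, and $|\zeta^{-1}(\rho)|\le c_\rho+1$.

*Proof.* Let $w_k$ be the number of items with origin $k$, and put $s_k=w_k-c_k$. Then $\sum_ks_k\le1$. Call $k$ *heavy* if $s_k>0$.

We grow the tree upwards. At the current root we keep a nonempty set $X$ of items in transit, with distinct labels. All other items originating in the current tree are *settled*, that is, they have a destination. At most $c_k$ items are settled at node $k$. We maintain
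$$
|X|+\sum_{k\text{ unused}}s_k\le1.\tag{6}
$$
Note that (6) holds automatically if $|X|=1$ and no unused node is heavy.

*Start.* Choose $k$ with $w_k\ge1$, heavy if possible. Put $\max(1,s_k)$ of its items in $X$ and settle the others at $k$. Then (6) holds.

*Step with $|X|=1$.* If no unused node has items, settle the item of $X$ at the current root and stop.

Otherwise, choose an unused $k$ with $w_k\ge1$, heavy if possible, and make it the parent of the current root. Settle the item of $X$ at $k$. Form the new $X$ from $\max(1,s_k+1)$ items with origin $k$, which is possible because $c_k\ge1$. Settle the other items of $k$ at $k$.

At most $c_k$ items are then settled at $k$. If $k$ is heavy, the left side of (6) is unchanged. Otherwise $|X|=1$ and no heavy node remains.

*Step with $|X|\ge2$.* By (6), some unused $k$ has $q:=-s_k\ge1$. Make $k$ the parent of the current root and settle its own items there. This leaves $q$ free places.

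Send $X$ to $k$ as a first *batch*, and let $a$ count the items that have arrived at $k$. While $a\le q$ and an unused heavy node $j$ exists, attach $j$ as a child of $k$, settle $c_j$ of its items at $j$, and send the other $s_j$ to $k$ as a further batch.

Now select $\max(1,a-q)$ arrived items with distinct labels, leaving at least one item of every batch unselected. If $a\le q+1$, one item of $X$ will do. Otherwise, let $Y$ be the last batch. At most $q$ items arrived before it, so $|Y|\ge a-q$.

- If $|Y|>a-q$, select $a-q$ items of $Y$.
- If $|Y|=a-q$, then $q\ge1$ items arrived earlier, so $Y\ne X$. Select one item of $X$ and all but one item of $Y$. If $Y$ contains an item with the label selected from $X$, omit that one.

The selected items form the new $X$. The other arrivals, at most $q$ in number, are settled at $k$. If $a>q$, the left side of (6) is unchanged. If $a\le q$, then $|X|=1$ and no heavy node remains.

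Every step except the last uses a new node, so the procedure stops with all items settled. Each edge is crossed by a set of items with distinct labels, at least one of which settles at its upper end. This gives (R1) and (R2). Only the final item can exceed a capacity, which gives (R3). ∎

### C. Filter gains design

We first design a centralized gain with a tree structure, and then implement it in the form (2).

A *layout* for $m$ variables consists of:

- a rooted tree on $\mathcal V\subseteq\{1,\dots,N\}$;
- a map $\zeta:\{1,\dots,m\}\to\{1,\dots,N\}$;
- distinct *link variables* $\ell_k$, $k\in\mathcal V\setminus\{\rho\}$, with $\zeta(\ell_k)=p(k)$;
- weights $h\in\mathbb R^N$.

For $k\in\mathcal V$, define the row vector $\phi_k=\sum_{j\in D_k}h_je_j^\top$. A gain $L\in\mathbb R^{m\times N}$ is *adapted* to the layout if it satisfies the following two conditions.

- **(A1)** Each link row has the form $L_{\ell_k}=a_k\phi_k+a_k'\phi_\rho$, with $\tau_k:=a_k|D_k|+a_k'|\mathcal V|\ne0$.
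- **(A2)** Every other row $L_i$, with $k=\zeta(i)$, is a linear combination of $e_k^\top$, $\phi_\rho$ and the rows $\phi_j$ for children $j$ of $k$. If $k\notin\mathcal V$, it is a multiple of $e_k^\top$.

**Lemma 4.** Let $(F,H)$ be observable, with $F\in\mathbb R^{m\times m}$ and $H\in\mathbb R^{N\times m}$. Let $c_k\ge1$ be integers with $\sum_kc_k\ge m-1$, and let $\alpha\ge0$. Then there are a layout satisfying (R3) and an adapted gain $L$ such that $F-LH$ is $\alpha$-stable.

*Proof.* *Step 1: labels and origins.* Let $\lambda\in\mathbb C$ be an eigenvalue of $F$, of geometric multiplicity $m_\lambda$. Let the rows of $U_\lambda$ and the columns of $R_\lambda$ be bases of the left and right kernels of $\lambda I-F$.

The matrix obtained by stacking all $U_\lambda$ has independent rows. Apply the Laplace expansion along its row blocks to a nonzero maximal minor. One term is nonzero. This gives pairwise disjoint sets $J_\lambda\subseteq\{1,\dots,m\}$ such that the columns $J_\lambda$ of $U_\lambda$ form an invertible matrix.

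By the Hautus test, $HR_\lambda$ has full column rank. Choose a set $T_\lambda$ of $m_\lambda$ sensors whose rows in $HR_\lambda$ form an invertible matrix.

Give the variables in $J_\lambda$ the label $\lambda$, and define their origins by a bijection $J_\lambda\to T_\lambda$. Give every remaining variable a label of its own and origin 1. Lemma 3 yields a tree and $\zeta$. By (R2), we can choose $\ell_k$ to be a variable whose route ends with the edge from $k$ to $p(k)$.

Put $\Delta_i=D_k$ if the route of $i$ ends with the edge from $k$ to $p(k)$, and $\Delta_i=\{o(i)\}$ if the route has no edge. Define
$$
\psi_i=\sum_{j\in\Delta_i}h_je_j^\top .
$$

*Step 2: the weights.* We claim that some real $h$ satisfies
$$
\det\big[\psi_iHR_\lambda\big]_{i\in J_\lambda}\ne0\quad\text{for all }\lambda,\tag{7}
$$
$$
\phi_\rho H(sI-F)^{-1}e_i\not\equiv0\quad\text{for all }i.\tag{8}
$$
Each of these finitely many conditions fails on an algebraic set of $h$. It suffices to satisfy them one at a time.

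For (7), let $h$ be the indicator vector of $T_\lambda$. The matrix in (7) is then the product of a matrix $Z$ and the invertible submatrix of $HR_\lambda$ chosen above. Here, for $i,i'\in J_\lambda$, we have $Z_{ii'}=1$ if $o(i')\in\Delta_i$, and $Z_{ii'}=0$ otherwise. In particular, $Z_{ii}=1$.

Suppose that $Z_{ii'}=1$ with $i'\ne i$. The two origins differ, so the route of $i$ has a last edge, from some $k$ to $p(k)$, and $\Delta_i=D_k$. By (R1), the route of $i'$ avoids this edge and stays inside $D_k$. Thus $\Delta_{i'}$ is either the subtree of a proper descendant of $k$ or the singleton $\{o(i')\}$. In both cases $\Delta_{i'}\subsetneq\Delta_i$. Ordering $J_\lambda$ by $|\Delta_i|$ makes $Z$ triangular with unit diagonal, which proves (7).

For (8), note that $\mathcal V$ contains every $T_\lambda$. By the Hautus test, $F$ is observable from the outputs in $\mathcal V$. Hence $H_j(sI-F)^{-1}e_i\not\equiv0$ for some $j\in\mathcal V$, and $h=e_j$ satisfies (8) for this $i$.

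Fix $h$ satisfying (7) and (8).

*Step 3: no eigenvalue is fixed.* Define
$$
F(t)=F-\sum_{i=1}^mt_ie_i\psi_iH,\qquad \chi(s,t)=\det(sI-F(t)).
$$
Suppose that $\chi(\lambda,\cdot)\equiv0$ for some $\lambda\in\mathbb C$. Taking $t=0$ shows that $\lambda$ is an eigenvalue of $F$. Now take $t_i=\xi$ on $J_\lambda$ and $t_i=0$ elsewhere, and write $G=\sum_{i\in J_\lambda}e_i\psi_iH$. Reducing $\lambda I-F$ to $\operatorname{diag}(0,I)$ by row and column operations gives
$$
\det(\lambda I-F+\xi G)=c\,\xi^{m_\lambda}\det(U_\lambda GR_\lambda)+O(\xi^{m_\lambda+1}),\qquad c\ne0 .
$$
The matrix $U_\lambda GR_\lambda$ is invertible by the choice of $J_\lambda$ and by (7). This is a contradiction.

*Step 4: observability from one output.* Let
$$
n_i(s,t)=\phi_\rho H\operatorname{adj}(sI-F(t))\,e_i .
$$
This polynomial is nonzero by (8). It does not depend on $t_i$, because $t_i$ occurs only in row $i$ of $F(t)$, and column $i$ of the adjugate does not involve that row.

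Since $\chi$ is monic in $s$, its irreducible factors in $\mathbb C[s,t]$ can be taken monic in $s$. By Step 3, each factor $f$ depends on some $t_i$, and so does not divide the corresponding $n_i$. By Gauss's lemma, $f$ and $n_i$ are coprime in $\mathbb C(t)[s]$. Hence some polynomial combination of them is a nonzero polynomial in $t$ alone.

Fix a real $t$ at which none of these finitely many polynomials vanishes. Then $\chi,n_1,\dots,n_m$ have no common zero in $s$.

Suppose that $F(t)w=\lambda w$ and $\phi_\rho Hw=0$ for some $w\ne0$. All columns of $\operatorname{adj}(\lambda I-F(t))$ are multiples of $w$; they are zero if the eigenspace has dimension greater than one. So $\lambda$ would be a common zero. Therefore $(F(t),\phi_\rho H)$ is observable.

*Step 5: pole placement.* Choose $\beta\in\mathbb R^m$ such that $F(t)-\beta\phi_\rho H$ is $\alpha$-stable, and put
$$
L_i=t_i\psi_i+\beta_i\phi_\rho .
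$$
Condition (A2) holds by the definition of $\psi_i$. Since $\psi_{\ell_k}=\phi_k$, the link rows have the form required in (A1). A small perturbation of $\beta$ makes all $\tau_k$ nonzero and preserves $\alpha$-stability. ∎

To implement such a gain, both ends of a tree edge apply their own approximation of the desired correction to their own copy of the link variable. The difference between the two copies integrates their disagreement. It thus supplies the state of a dynamic consensus filter, and no additional state is needed.

**Lemma 5.** Let $L\in\mathbb R^{n\times N}$ be adapted to a layout, let $A-LC$ be $\alpha$-stable, and let $M_k\supseteq\operatorname{supp}C_k$. Then there is a cooperative estimator of rate $\alpha$ with
$$
I^{(k)}=M_k\cup\zeta^{-1}(k)\cup\{\ell_k\},\tag{9}
$$
where $\{\ell_k\}$ is omitted if $k=\rho$ or $k\notin\mathcal V$.

*Proof.* Let two estimators be mutual neighbors whenever they hold a common variable, and add the links required by Assumption 2. Set $v=0$ and $\eta=0$.

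Call the copy of $i$ at $\zeta(i)$ and the copy of $\ell_k$ at $k$ *active*. All other copies are *passive*. The active errors are described by
$$
\varepsilon_i=\epsilon_i^{(\zeta(i))},\qquad d_k=\epsilon^{(k)}_{\ell_k}-\epsilon^{(p(k))}_{\ell_k}.
$$

*Step 1: passive copies.* Give each passive copy the correction $u_i^{(k)}=\mu\delta^{(k)}_i$. The corrections of the active copies will not depend on $\mu$.

Let $\nu_i$ be the number of estimators holding $i$. For a passive copy, let $f_i^{(k)}$ be its error minus the mean of the one or two active errors of variable $i$. Then
$$
\delta_i^{(k)}=\nu_if_i^{(k)}-\sum_{j\text{ passive for }i}f_i^{(j)}.
$$
There are fewer than $\nu_i$ passive copies, so this linear map is symmetric positive definite.

By Lemma 1 with $\mu\to\infty$, it suffices to make the $(\varepsilon,d)$-system obtained by setting $f=0$ $\alpha$-stable. In that system,
$$
\delta^{(k)}_{\ell_k}=-\delta^{(p(k))}_{\ell_k}=\tfrac12\nu_{\ell_k}d_k .
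$$
Thus both $k$ and $p(k)$ can use $d_k$ in their corrections, through $K^{(k)}$ and $K^{(p(k))}$. Moreover,
$$
r=C\varepsilon+O(d),\qquad
\dot\varepsilon_i=(A\varepsilon)_i-u_i^{(\zeta(i))}+O(d),\qquad
\dot d_k=u^{(p(k))}_{\ell_k}-u^{(k)}_{\ell_k}+O(d).\tag{10}
$$
Here $O(d)$ denotes linear functions of $d$ that do not depend on the gains.

*Step 2: active copies.* For $\kappa>0$, put $z_k=-\kappa d_k/\tau_k$ and $z_\rho=0$. Each node $k\in\mathcal V$ can form
$$
g_k=h_kr_k+\sum_{j:\,p(j)=k}z_j-z_k .\tag{11}
$$
For each of its active copies $i$, node $k$ expands $L_ir$ according to (A1) or (A2). It defines $u_i^{(k)}$ by making the substitution
$$
\phi_jr\ \longrightarrow\ z_j+|D_j|\,g_k .\tag{12}
$$
Only $j=k$, $j=\rho$ and children $j$ of $k$ occur. Hence $u_i^{(k)}$ is linear in $r_k$ and $\delta^{(k)}$, as required. Nodes outside $\mathcal V$ apply $L_ir$ directly.

The two ends of a link use the same expansion (A1), so
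$$
u^{(k)}_{\ell_k}-u^{(p(k))}_{\ell_k}=\tau_k\,(g_k-g_{p(k)}).
$$
Let $E$ be the incidence matrix of the tree, with columns $e_k-e_{p(k)}$, and let $z=(z_k)_{k\ne\rho}$. Then (10) and (11) give
$$
g=(h_kr_k)_{k\in\mathcal V}-Ez,\qquad \dot z=\kappa E^\top g+O(z),
$$
where the last term is independent of $\kappa$.

Since $d=O(z/\kappa)$, the $(\varepsilon,z)$-system has the form of Lemma 1, with the Hurwitz matrix $M_{22}=-E^\top E$. Its slow matrix is obtained by setting $r=C\varepsilon$ and $E^\top g=0$.

The last equation says that all $g_k$ have a common value $\bar g$. Summing (11) over $D_j$ then gives
$$
z_j+|D_j|\,\bar g=\phi_jr .
$$
So (12) is exact, and the slow matrix is $A-LC$. Choose $\kappa$ large, and then $\mu$ large. ∎

We can now answer Problem 1 for dedicated sensors and budgets of at least three.

**Theorem 1.** Let $n>N$ and $C=[\,I_N\ \ 0\,]$, and let $b_1,\dots,b_N\ge3$ be integers. The following statements are equivalent.

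- (a) $\sum_kb_k\ge n+N-1$.
- (b) For every $A$ with $(A,C)$ observable and every $\alpha\ge0$, there is a cooperative estimator of rate $\alpha$ with $\sigma_k\le b_k$ for all $k$.
- (c) For every $A$ with $(A,C)$ observable, there is a convergent cooperative estimator with $\sigma_k\le b_k$ for all $k$.

The partial states, the assignment function and the communication graph may depend on $A$. In (b), the design can be chosen so that at most $N-1$ variables are held twice and all others are held once.

*Proof.* Statement (b) implies (c), and (c) implies (a) by Lemma 2.

Assume (a). Partition $A$ into blocks $A_{11},A_{12},A_{21},A_{22}$ according to the measured and unmeasured variables. The pair $(A_{22},A_{12})$ is observable by the Hautus test. With $m=n-N$ and $c_k=b_k-2\ge1$, we have $\sum_kc_k\ge m-1$. Lemma 4 gives a layout for the unmeasured variables and an adapted gain $\bar L$ such that $A_{22}-\bar LA_{12}$ is $\alpha$-stable.

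Extend the layout by $\zeta(k)=k$ for the measured variables, and put
$$
L=\theta\begin{bmatrix}I_N\\ \bar L\end{bmatrix},\qquad\theta>0 .
$$
This gain is adapted. In the system $\dot\varepsilon=(A-LC)\varepsilon$, write $\varepsilon=(\varepsilon',\varepsilon'')$ and $w=\varepsilon''-\bar L\varepsilon'$. Then
$$
\dot w=(A_{22}-\bar LA_{12})w+Q\varepsilon',\qquad
\dot\varepsilon'=A_{12}w+(A_{11}+A_{12}\bar L-\theta I)\varepsilon',
$$
with $Q$ independent of $\theta$. By Lemma 1, $A-LC$ is $\alpha$-stable for large $\theta$.

Apply Lemma 5 with $M_k=\{k\}$. By (9) and (R3), every node has order at most $c_k+2=b_k$. Only the link variables are held twice. ∎

**Corollary 1.** Let the sensors be dedicated, let $n\ge N+2$, and let $(A,C)$ be observable. Let $\sigma^*$ be the minimum of $\max_k\sigma_k$ over all convergent cooperative estimators. Then
$$
\Big\lceil\frac nN\Big\rceil\le\sigma^*\le\Big\lceil\frac{n-1}N\Big\rceil+1 .
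$$
For every such $n$ and $N$, the plant (5) attains the upper bound.

*Proof.* The lower bound is (4). Let $b=\lceil(n-1)/N\rceil+1$, so that $b\ge3$. Theorem 1 with $b_k=b$ gives the upper bound. Since $b-1\ge2$ and $N(b-1)<n+N-1$, Lemma 2 excludes $\sigma^*\le b-1$ for (5). ∎

The construction also covers relative measurements, and nodes that need estimates of prescribed variables.

**Theorem 2.** Let $(A,C)$ be observable with arbitrary scalar outputs. Let $M_k\supseteq\operatorname{supp}C_k$ be prescribed index sets, and let $b_k\ge2$ be integers with $\sum_kb_k\ge n+N-1$. For every $\alpha\ge0$, there is a cooperative estimator of rate $\alpha$, on a suitable communication graph, with
$$
M_k\subseteq I^{(k)},\qquad \sigma_k\le|M_k|+b_k .
$$
For $n\ge2$, one may take $b_k=\lceil(n-1)/N\rceil+1$.

*Proof.* Apply Lemma 4 to $(A,C)$ with $c_k=b_k-1$, and then apply Lemma 5. The order bound follows from (9) and (R3). ∎

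**Remark 1.** If $n/N$ and the sizes $|M_k|$ stay bounded as the network grows, so do the local orders. Global observability is the only assumption on the dynamics.

**Remark 2.** Suppose that each row of $A$ has at most $\Delta$ nonzero off-diagonal entries. In the design of Theorem 1, node $k$ then receives at most $(\Delta+1)b_k$ scalar signals. Its neighbors need not be close to it in the physical interconnection graph.

**Remark 3.** The gains are computed centrally and can be large. The theorems give no bound on $\gamma$ or $\omega$ that is uniform in the plant or in $N$. Also, $n+N-1$ is the threshold for budgets that serve all plants. A particular plant may admit a smaller total order.

### D. Comparison with the LMI design

The LMIs of [1] certify convergence through local dissipation inequalities. As shown in the proof of [1, Theorem 1], they provide functions $V^{(k)}=\epsilon^{(k)\top}P^{(k)}\epsilon^{(k)}$ with $P^{(k)}>0$, and weights $w_{kji}\ge0$, such that
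$$
\dot V^{(k)}<\sum_{j\ne k}\Big(\sum_{i\in I^{(j)}}w_{kji}\big(\epsilon_i^{(j)}\big)^2-\sum_{i\in I^{(k)}}w_{jki}\big(\epsilon_i^{(k)}\big)^2\Big)\tag{13}
$$
at every state of the undisturbed error system with $\epsilon^{(k)}\ne0$. In the notation of [1], if node $j$ sends variable $i$ to node $k$, then $w_{kji}$ is $\pi_j$ times the corresponding diagonal entry of $P^{(j)}$. Otherwise it is zero. The next result allows arbitrary nonnegative weights.

**Theorem 3.** Let $m=n-N\ge1$. If a cooperative estimator for (5) satisfies (13) for all $k$, then some node holds more than $m-\sqrt m$ unmeasured variables.

*Proof.* Put $w_{kji}=0$ for $i\notin I^{(j)}$, and define
$$
\Gamma_{ki}=\sum_{j\ne k}(w_{jki}-w_{kji}).
$$
Then $\sum_k\Gamma_{ki}=0$ for every $i$, and $\Gamma_{ki}\le0$ for $i\notin I^{(k)}$.

Suppose that the claim is false. Fix $k$, let $O$ be the set of unmeasured variables that node $k$ does not hold, and let $q=|O|\ge\sqrt m$. For an unmeasured $i\in I^{(k)}$, consider
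$$
\xi=e_i-\frac1q\sum_{l\in O}e_l .
$$
Let every error vector $\epsilon^{(j)}$ be the restriction of $\xi$ to $I^{(j)}$. All innovations and consensus terms then vanish. The entries of $\xi$ sum to zero, so $(A\xi)_1=0$ and $\dot\epsilon^{(k)}=i\,\epsilon^{(k)}$. Hence $\dot V^{(k)}>0$, and (13) gives
$$
\Gamma_{ki}+q^{-2}\sum_{l\in O}\Gamma_{kl}<0 .
$$

Sum this over the $m-q$ unmeasured variables held by node $k$. Since $m-q\le q^2$ and $\sum_{l\in O}\Gamma_{kl}\le0$, we obtain $\sum_{i>N}\Gamma_{ki}<0$ whenever node $k$ holds an unmeasured variable. For the other nodes this sum is nonpositive.

Some node holds an unmeasured variable, so $\sum_k\sum_{i>N}\Gamma_{ki}<0$. This contradicts $\sum_k\Gamma_{ki}=0$. ∎

## IV. Example

Consider (5) with $N=2$, $n=5$ and $b_1=b_2=3$. The budgets sum to exactly $n+N-1$. Only sensor 1 sees the unstable modes $3,4,5$, and node 1 has room for only two of them.

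Lemma 3 makes node 2 the parent of node 1. We may take
$$
I^{(1)}=\{1,3,4\},\qquad I^{(2)}=\{2,4,5\},\qquad \ell_1=4 .
$$
With $h=(1,0)^\top$ and $t=0$, the vector $\beta=(32,-125,108)^\top$ places all eigenvalues of $A_{22}-\bar LA_{12}$ at $-1$. The corrections (12) become
$$
u^{(1)}=\theta\begin{bmatrix}r_1\\ 64(r_1-z)\\ -250(r_1-z)\end{bmatrix},\qquad
u^{(2)}=\theta\begin{bmatrix}r_2\\ -250z\\ 216z\end{bmatrix},\qquad
z=\frac{\kappa}{250\,\theta}\big(\hat x_4^{(2)}-\hat x_4^{(1)}\big).
$$
Node 2 corrects its estimate of $x_5$ only through the disagreement about $x_4$.

For $\theta=30$, the characteristic polynomial of the error system is
$$
(s+30)\Big[2\kappa\,(s^4+18s^3+137s^2+30s+30)+(s-4)(s-5)(s^3+23s^2-5778s+15180)\Big].
$$
The Routh test shows that it is Hurwitz for $\kappa=5\cdot10^4$.

The gap to the LMI design grows with the network. For (5) with $N=100$ and $n=300$, Corollary 1 gives the optimal local order $4$. By Theorem 3, every design certified by the LMIs of [1] contains an estimator of order at least $186$.

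## V. Conclusion

For dedicated sensors and a free communication graph, local order budgets of at least three serve every observable plant exactly when they sum to at least $n+N-1$. The estimation effort can therefore be spread evenly, or according to the capacities of the nodes, by duplicating at most $N-1$ state variables. For general scalar outputs, a corresponding upper bound holds on top of the variables each node must hold. The estimators have exactly the form proposed in [1], but the LMIs given there cannot always find them.

Two questions remain open. One is whether Theorem 1 extends to budgets $b_k=2$. The other is how much additional order is needed to guarantee prescribed $\mathcal H_\infty$-levels with moderate gains.
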